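# Finite-round metrological bounds on Hamiltonian tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the time needed to estimate an arbitrary traceless Hamiltonian of a $d$-level system, within Hilbert–Schmidt error $\delta$, depends on the number $k$ of rounds of adaptive feedback. The search radius is assumed sufficiently large. Within a round, probes are prepared independently with arbitrary control pulses and may be measured jointly. If no probe may use more than a fraction $1/N$ of the time budget, where $N\ge d^2$, we show that the optimal budget is $d^{5/2}\delta^{-1}\max\{(N/d)^{2^{-k}},\sqrt N/d\}$ up to a universal constant. This determines when the Cramér–Rao bound can be attained in $k$ rounds. If instead the probes may last arbitrarily long but consist of $\mathrm{polylog}(d)$ qubits, then $\log_2\log_2 d\pm O(1)$ rounds are necessary and sufficient to reach the unrestricted optimum $\Theta(d^{5/2}/\delta)$. The lower bounds come from deleting probes at random and extrapolating in the deletion probability.

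## I. Introduction

The quantum Fisher information (QFI) of a Hamiltonian is largest when a control field cancels that Hamiltonian. Yuan [1] showed that such a sequential scheme improves on the parallel scheme by a factor of order $d$ in the variance. The control field, however, must itself be learned from earlier measurements.

Kura and Ueda [2] took this into account by fixing a search radius $E$ and a tolerated error $\delta$. For the full model, in which the Hamiltonian is arbitrary, they bounded the total evolution time by $\Omega(d^{3/2}/\delta)\le T\le O(d^3/\delta)$. Their lower bound follows from the quantum Cramér–Rao (QCR) trade-off

$$N\tau^2=\Omega(d^3/\delta^2) \tag{1}$$

for $N$ probes of duration $\tau$. Their upper bound is reached in two ways: by small probes with about $\log_2(E/\delta)$ rounds of feedback, or by large entangled probes in a single round.

The unrestricted problem is now well understood. Results on unitary tomography [3,4] and on Hamiltonian learning [5] identify the optimal time scale as

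$$T_*=d^{5/2}/\delta .$$

Optimal unitary tomography can likewise be done with one qudit and logarithmically many rounds [4], or with one very large parallel probe [3,6]. A recent work [7] shows that a nonadaptive procedure with a small memory cannot be optimal. These results concern either a single round or an unrestricted number of rounds.

In this article we treat every number $k$ of rounds, under two different restrictions on the probes.

First, suppose that each probe lasts at most $\tau=T/N$, with $N\ge d^2$. For $E\ge C\sqrt N\,\delta$, we prove that the optimal time is

$$T=\Theta(T_*F_k),\qquad F_k=\max\Bigl\{(N/d)^{2^{-k}},\ \sqrt N/d\Bigr\}. \tag{2}$$

The second term in $F_k$ is the QCR trade-off (1). The first is the cost of having only $k$ rounds.

Second, suppose that the durations are arbitrary but each probe has at most $q$ qubits. For $E\ge C\sqrt d\,\delta$, the optimal time satisfies

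$$c\,T_*\,(d/q^k)^{1/(2^{k+1}-2)}\ \le\ T\ \le\ C\,T_*\,d^{1/2^k}. \tag{3}$$

Here and below, $c$ and $C$ denote positive universal constants, which may change from line to line.

The exponents in (3) agree for $k=1$. For $k\ge2$ they do not, but the lower exponent for $k$ rounds exceeds the upper exponent for $k+1$ rounds. Thus, for $q=\mathrm{polylog}(d)$ and every fixed $k$, one more round saves a power of $d$. The number of rounds needed to reach $O(T_*)$ is $\log_2\log_2d$ up to an additive constant, however large $E/\delta$ becomes.

Section II defines the setting. Section III proves the lower bounds, and Sec. IV constructs the procedures. Section V draws the consequences and compares them with earlier work.

## II. Preliminaries

### A. Hamiltonian model

Let $d\ge2$, and let $\mathfrak h$ be the space of traceless Hermitian $d\times d$ matrices. It is a Euclidean space of dimension $m=d^2-1$ with inner product $\operatorname{Tr}AB$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms of a matrix. The unknown is $H\in\mathfrak h$. This is the full model of Ref. [2].

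### B. Estimation procedure

A *probe* is a state

$$\psi(H)=U(t_n)V_n\cdots U(t_1)V_1U(t_0)\,\psi_{\rm ini},\qquad U(t)=e^{-itH}\otimes I_{\rm A},$$

of the driven system and a finite-dimensional ancilla. The initial state and the unitary pulses $V_j$ do not depend on $H$, and the number of pulses is unrestricted. The *duration* of the probe is $t_0+\dots+t_n$.

A probe has at most $q$ qubits, with $q$ an integer, if the system and ancilla together have dimension at most $2^q$. As in Ref. [2], several channels or intermediate measurements can be represented in this form. The registers they need count toward $q$.

A *$k$-round procedure* repeats the following steps $k$ times.

1. Choose a finite list of probes, using the classical record of the earlier rounds.
2. Prepare these probes independently and add them to a storage of unlimited size.
3. Apply any quantum instrument with finitely many outcomes to the whole storage, and record the outcome.

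Stored states are never driven again. At the end, an estimate $H^*$ is computed from the record. Random numbers independent of $H$ may be used throughout. The procedure *takes time at most $T$* if the durations sum to at most $T$ along every sequence of outcomes.

Adaptive measurement is free in this definition. For example, the many-channel scheme of Ref. [2] has one round.

Our constructions use two Lie–Trotter limits as $n\to\infty$:

$$\bigl(e^{itH^*/n}e^{-itH/n}\bigr)^n\to e^{-it(H-H^*)},\qquad \bigl(Ve^{-itH/rn}\bigr)^{rn}\to \exp\Bigl(-it\sum_aQ_aHQ_a\Bigr). \tag{4}$$

In the second, $V^r=I$ and the $Q_a$ are the eigenprojections of $V$. The convergence is uniform on bounded sets. We therefore work with the limits, since a large finite $n$ changes the failure probability arbitrarily little and costs no additional time.

### C. Success criterion

A procedure is *successful* if $\mathbb P[\|H^*-H\|_2>\delta]\le0.05$ whenever $\|H\|_2\le E$.

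## III. Lower bounds on finite-round estimation

We regard the state of the whole experiment as a function of $H$ and follow the support of its Fourier transform. Bandwidth arguments of this kind were used for one parameter in Ref. [8].

### A. Bandwidth

Let $\Psi$ be a square-integrable function on $\mathfrak h$ with values in a finite-dimensional Hilbert space. Write $\|\Psi\|$ for its $L^2$ norm and $\hat\Psi(P)$, $P\in\mathfrak h$, for its unitary Fourier transform. We say that $\Psi$ has *bandwidth $\Lambda$* if $\hat\Psi(P)=0$ for $\|P\|_1>\Lambda$. The orthogonal projection onto such functions is denoted by $\Pi_\Lambda$.

**Lemma 1.** *If $\Psi$ has bandwidth $\Lambda$ and $\psi$ is a probe of duration $t$, then $\Psi\otimes\psi$ and $\Psi\otimes\bar\psi$ have bandwidth $\Lambda+2t$. Here $\bar\psi$ is the complex conjugate of $\psi$.*

Suppose that $\Psi=\bigoplus_y\Psi_y$ is decomposed according to a classical record $y$, with an estimate $H^*_y$ for each record. We call $\Psi_y$ a *branch*. Let $\mathcal G$ multiply $\Psi_y(H)$ by the indicator of $\|H-H^*_y\|_2\le\delta$.

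**Lemma 2.** *If $\hat\Psi$ is supported in a set with the volume of a Euclidean ball of radius $r$, then $\|\mathcal G\Psi\|\le(er\delta/m)^{m/2}\|\Psi\|$. If $\Psi$ has bandwidth $\Lambda$, then*

$$\|\mathcal G\Psi\|\le(C\Lambda/T_*)^{m/2}\|\Psi\|.$$

Both lemmas follow from standard facts and are proved in Appendix A.

Draw $H$ from the centered Gaussian distribution with variance $E^2/(100m)$ in each coordinate, and let $\phi$ be the square root of its density. Then $\|H\|_2\le E$ with probability at least $0.99$, and

$$\int\|P\|_2^2\,|\hat\phi(P)|^2\,dP=25m^2/E^2 .$$

Since $\|P\|_1\le\sqrt d\,\|P\|_2$, Markov's inequality gives

$$\|(1-\Pi_{\Lambda_0})\phi\|\le0.1,\qquad \Lambda_0=50\,T_*\delta/E. \tag{5}$$

Given a successful procedure, fix its random numbers so that its success probability under this prior is at least $0.94$. Dilate each instrument to an isometry that writes its outcome into the record. Let $\Psi(H)$ be the final state multiplied by $\phi(H)$. The success probability equals $\|\mathcal G\Psi\|^2$, so

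$$\|\mathcal G\Psi\|\ge0.9 . \tag{6}$$

This is the only property of a successful procedure that we use. It remains true if we accompany any probe $\psi$ by a copy of $\bar\psi$ on which nothing acts. These copies are a device of the proof and need not be physically preparable.

By (5) and Lemma 1, $\Psi$ is within $0.1$ of a function of bandwidth $\Lambda_0+2T$ and norm at most one. Lemma 2 and (6) then recover the unrestricted bound

$$T\ge cT_*\qquad(E\ge C\delta). \tag{7}$$

If every probe lasts at most $T/N$, the QCR trade-off takes the form

$$T\ge cT_*\sqrt N/d\qquad(E\ge C\delta). \tag{8}$$

Appendix A checks that this bound of Ref. [2] holds for our class of procedures.

### B. The effect of one round

Lemma 1 allows a round of duration $T$ to raise the bandwidth to order $T$. The next theorem shows that, apart from an exponentially small tail, a round of short probes reaches only the geometric mean of $T$ and the previous bandwidth.

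**Theorem 3.** *Let $s\ge d$ be an integer and $0<x_0\le1$. Let $\Phi$ have bandwidth $x_0T$. Let $\psi_1,\dots,\psi_n$ be probes whose durations $t_i$ satisfy $\sum_it_i\le T$ and $t_i\le x_0T/s$. Then*

$$\Bigl\|(1-\Pi_{80\sqrt{x_0}\,T})\Bigl(\Phi\otimes\bigotimes_{i=1}^n\psi_i\otimes\bar\psi_i\Bigr)\Bigr\|\le2^{-s}\|\Phi\| .$$

*Proof.* Assume $\|\Phi\|=1$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $P$, and define

$$R(P)=\sum_{\epsilon\in\{\pm1\}^d}\Bigl(\sum_j\epsilon_j\lambda_j\Bigr)^{2s}.$$

This is a symmetric polynomial in the eigenvalues, and hence a polynomial of degree $2s$ in $P$. It satisfies

$$\|P\|_1^{2s}\le R(P)\le2^s\|P\|_1^{2s}. \tag{9}$$

For $S\subseteq\{1,\dots,n\}$, put $\Psi_S=\Phi\otimes\bigotimes_{i\in S}\psi_i\otimes\bar\psi_i$. Include each $i$ in $S$ independently with probability $x$, and set

$$f(x)=\mathbb E_S\int R(P)\,\|\hat\Psi_S(P)\|^2\,dP .$$

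We show that $f$ has low degree and is small on $[0,x_0]$, and then extrapolate to $x=1$.

*The degree of $f$ is at most $s$.* Let $g_i(H,H')=1-|\langle\psi_i(H),\psi_i(H')\rangle|^2$. Each $\Psi_S$ has finite bandwidth, so it is smooth and all its derivatives are square integrable. Parseval's identity gives

$$f(x)=\int\Bigl[R(-i\nabla_{H'})\Bigl(\langle\Phi(H),\Phi(H')\rangle\prod_{i=1}^n\bigl(1-x\,g_i(H,H')\bigr)\Bigr)\Bigr]_{H'=H}dH .$$

Each $g_i$ is smooth, nonnegative and zero at $H'=H$, so it vanishes there to second order. The coefficient of $x^j$ in the product therefore vanishes to order $2j$. Since $R(-i\nabla)$ has order $2s$, the terms with $j>s$ contribute nothing.

*A bound on $[0,x_0]$.* Put $\tau=x_0T/s$ and $t_S=\sum_{i\in S}t_i$. For every integer $j\ge1$,

$$\mathbb E\,t_S^{\,j}=x\sum_it_i\,\mathbb E\,(t_i+t_{S\setminus\{i\}})^{j-1}\le xT\;\mathbb E\,(\tau+t_S)^{j-1}.$$

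Induction and Minkowski's inequality yield $(\mathbb E\,t_S^{\,j})^{1/j}\le xT+j\tau$. For $j=2s$ and $x\le x_0$, this is at most $3x_0T$. By Lemma 1, $\Psi_S$ has bandwidth $x_0T+4t_S$. Hence (9) gives

$$0\le f(x)\le2^s(13x_0T)^{2s}\qquad(0\le x\le x_0).$$

*Extrapolation.* A real polynomial of degree at most $s$ that is bounded by one in absolute value on $[-1,1]$ is bounded at $y\ge1$ by the $s$th Chebyshev polynomial, and thus by $(2y)^s$. Rescaling to $[0,x_0]$, we obtain

$$f(1)\le(4/x_0)^s\,2^s(13x_0T)^{2s}\le(40\sqrt{x_0}\,T)^{2s}.$$

By (9) and Markov's inequality, the squared norm of the part with $\|P\|_1>80\sqrt{x_0}\,T$ is at most $4^{-s}$. ∎

Averaging followed by an extremal inequality for polynomials is the pattern of the polynomial method [9]. Here the variable is the probability of keeping a probe, and the degree is set by the moment being estimated.

### C. Many rounds

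Theorem 3 does not apply to long probes, but there can be only few of them. If they also have few qubits, we can expand them in a fixed basis. The exponentially small error in Theorem 3 then compensates for the number of terms.

**Proposition 4.** *Let $0<z\le1/80$, and let $\kappa_1,\dots,\kappa_k$ be nonnegative integers with sum at most $2m$. For $1\le\ell\le k+1$, put*

$$z_\ell=z^{2^{k+1-\ell}},\qquad s_\ell=d+\ell+\kappa_1+\dots+\kappa_{\ell-1}.$$

*Consider a successful $k$-round procedure that takes time at most $T$. Call a probe in round $\ell$ long if its duration exceeds $z_\ell T/s_\ell$. Suppose that $\Lambda_0\le z_1T$, and that on every branch the tensor product of the long probes of round $\ell$ has dimension at most $2^{\kappa_\ell}$. Then $T\ge c_0T_*/z$ for a universal constant $c_0>0$.*

*Proof.* Put $x_\ell=6400z_\ell$. Then $x_\ell\le1$ and $x_{\ell+1}=80\sqrt{x_\ell}$ for $\ell\le k$.

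Write round $\ell$ as a product $\mathcal M_\ell\mathcal L_\ell\mathcal S_\ell$ of three isometries. On the branch $y$:

- $\mathcal S_\ell$ appends the short probes together with their conjugates.
- $\mathcal L_\ell$ appends the state $\sum_{j=1}^{2^{\kappa_\ell}}a_{y,j}(H)|j\rangle$ of the long probes, padded with zeros if necessary.
- $\mathcal M_\ell$ is the dilated instrument, which is independent of $H$.

Call an operator a *multiplier* if it multiplies each branch by a scalar function of $H$ of modulus at most one. A product of multipliers is a multiplier. Because the record is kept, a multiplier can be moved to the left of any later $\mathcal S$, $\mathcal L$ or $\mathcal M$.

Let $\Psi_\ell$ be the state after round $\ell$, including the factor $\phi$, and let $K_\ell=2^{\kappa_1+\dots+\kappa_\ell}$. We claim that

$$\Bigl\|\Psi_\ell-\sum_{\alpha=1}^{K_\ell}A_\alpha\Phi_\alpha\Bigr\|\le0.1+\sum_{j=1}^{\ell}2^{-d-j} \tag{10}$$

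for some multipliers $A_\alpha$ and some functions $\Phi_\alpha$ of norm at most one and bandwidth $x_{\ell+1}T$.

For $\ell=0$ this is (5). Suppose that it holds for $\ell-1$. Applying round $\ell$ preserves the error and turns the sum into

$$\sum_\alpha A_\alpha\mathcal M_\ell\mathcal L_\ell\mathcal S_\ell\Phi_\alpha .$$

Replace $\mathcal S_\ell\Phi_\alpha$ by $\Phi'_\alpha=\Pi_{x_{\ell+1}T}\,\mathcal S_\ell\Phi_\alpha$. Theorem 3, applied to each of the orthogonal branches, shows that this changes each term by at most $2^{-s_\ell}$. The total change is at most $K_{\ell-1}2^{-s_\ell}=2^{-d-\ell}$.

Next, expand

$$\mathcal M_\ell\mathcal L_\ell\Phi'_\alpha=\sum_{j=1}^{2^{\kappa_\ell}}B_j\,\mathcal M_\ell(\Phi'_\alpha\otimes|j\rangle),$$

where $B_j$ is the multiplier with entries $a_{y,j}(H)$. The function $\mathcal M_\ell(\Phi'_\alpha\otimes|j\rangle)$ has the same norm and bandwidth as $\Phi'_\alpha$. This proves (10).

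The right-hand side of (10) is at most $0.35$. Multipliers commute with $\mathcal G$ and do not increase norms. Thus (6) and Lemma 2 give

$$0.55\le\sum_{\alpha=1}^{K_k}\|\mathcal G\Phi_\alpha\|\le2^{2m}\,(6400\,CzT/T_*)^{m/2}.$$

Taking the power $2/m$ proves the proposition. ∎

**Theorem 5 (limited duration).** *Let $N\ge d^2$ and $E\ge C\sqrt N\,\delta$. Suppose that a successful $k$-round procedure takes time at most $T$ and has no probe longer than $T/N$. Then $T\ge cT_*F_k$, whatever the size of the ancillas.*

*Proof.* In view of (8), it remains to prove $T\ge cT_*/z$ for $z=((d+1)/N)^{2^{-k}}$. If $z>1/80$, this follows from (7).

Otherwise take all $\kappa_\ell=0$. Then $z_\ell\ge80^{\ell-1}z_1\ge(d+\ell)/N=s_\ell/N$, so no probe is long. By (8) and the assumption on $E$,

$$z_1T=(d+1)T/N\ge cT_*/\sqrt N\ge\Lambda_0 .$$

Proposition 4 applies. ∎

**Theorem 6 (limited size).** *Let $E\ge C\sqrt d\,\delta$. Suppose that a successful $k$-round procedure takes time at most $T$ and uses probes of at most $q$ qubits, with arbitrary durations. Then*

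$$T\ge c\,T_*\max\bigl\{1,\ (d/q^k)^{1/(2^{k+1}-2)}\bigr\}.$$

*Proof.* Put $z=((2q)^k/d)^{1/(2^{k+1}-2)}$. Since $2^{k/(2^{k+1}-2)}\le\sqrt2$, and in view of (7), it suffices to prove $T\ge c_0T_*/(2z)$ when $z\le1/80$.

Suppose that this fails, and increase the budget to $T=c_0T_*/(2z)$. Then

$$z_1T=\tfrac12c_0T_*\,z^{2^k-1}\ge\tfrac12c_0T_*/\sqrt d\ge\Lambda_0 .$$

Round $\ell$ contains at most $\lfloor s_\ell/z_\ell\rfloor$ long probes. We may therefore define, recursively, $\kappa_\ell=q\lfloor s_\ell/z_\ell\rfloor$. This gives $s_{\ell+1}=s_\ell+1+\kappa_\ell\le2qs_\ell/z_\ell$. Since $z_1\cdots z_k=z^{2^{k+1}-2}$,

$$\kappa_1+\dots+\kappa_k\le s_{k+1}\le(d+1)(2q)^kz^{-(2^{k+1}-2)}=d(d+1)\le2m .$$

Proposition 4 now gives $T\ge c_0T_*/z$, a contradiction. ∎

## IV. Efficient procedures with few rounds

### A. The first round

The first round must work for every search radius. It estimates the matrix entries separately, using pulses to isolate them as in Hamiltonian reshaping [10].

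Consider the $m$ real numbers $2\operatorname{Re}H_{ij}$ and $2\operatorname{Im}H_{ij}$ for $i<j$, and $H_{ii}-H_{11}$ for $i>1$. Each has the form $\omega=\langle v|H|v\rangle-\langle w|H|w\rangle$ for a known orthonormal pair $v,w$.

In (4), let $V$ act as the three cube roots of unity on $v$, on $w$, and on their orthogonal complement. This prepares $(v+e^{i\omega t}w)/\sqrt2$, up to a global phase, in time $t$ and without an ancilla.

Appendix B gives a nonadaptive estimator of $\omega$ from such probes. Each probe lasts at most $\tau$, and the total time is $O(\tau)$. Except on an event of arbitrarily small probability, the error equals a centered random variable with fourth moment $O(\tau^{-4})$.

Let $N\ge d^2$, and average $M=\lceil N/d^2\rceil$ independent runs for each $\omega$. This takes time $O(N\tau)$. The averaged errors are independent and centered, with fourth moments $O((M\tau^2)^{-2})$.

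Latała's theorem [11] states that a real matrix $X$ with independent centered entries satisfies

$$\mathbb E\|X\|\le C\Bigl[\max_i\Bigl(\sum_j\mathbb EX_{ij}^2\Bigr)^{1/2}+\max_j\Bigl(\sum_i\mathbb EX_{ij}^2\Bigr)^{1/2}+\Bigl(\sum_{i,j}\mathbb EX_{ij}^4\Bigr)^{1/4}\Bigr].$$

Apply it separately to the diagonal errors and to the real and imaginary errors above the diagonal. Let $H_1^*$ be the traceless part of the resulting estimate of $H-H_{11}I$. Taking the traceless part at most doubles an operator norm. Thus, with probability at least $0.99$,

$$\|H^*_1-H\|\le\frac{C\sqrt d}{\sqrt M\,\tau}\le C_1\frac{d^2}{N\tau}F_1 , \tag{11}$$

where $C_1\ge1$ is universal.

### B. The later rounds

For unitaries, write $D(U,U')=\min_\varphi\|U-e^{i\varphi}U'\|$. We use the base algorithm of Haah, Kothari, O'Donnell and Tang [4, Theorem 2.1 and Propositions 1.6 and 2.4]. It estimates an unknown $U\in\mathrm U(d)$ within $D$-distance $\epsilon$, with failure probability at most $\eta\le1/3$, from $O(d^2\epsilon^{-2}\log(1/\eta))$ nonadaptive, ancilla-free experiments that each use $U$ once.

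To return from unitaries to Hamiltonians, we need the inequality

$$t\|\Delta-\Delta'\|\le4\,D(e^{-it\Delta},e^{-it\Delta'})\qquad\bigl(\Delta,\Delta'\in\mathfrak h,\ \ \|\Delta\|,\|\Delta'\|\le\tfrac1{4t}\bigr). \tag{12}$$

To prove it, put $W=e^{it\Delta'}e^{-it\Delta}$. Duhamel's formula gives $\|W-I+it(\Delta-\Delta')\|\le t\|\Delta-\Delta'\|/4$. The traceless part of $W$ therefore differs from $-it(\Delta-\Delta')$ by at most $t\|\Delta-\Delta'\|/2$. It also has norm at most $2D(e^{-it\Delta},e^{-it\Delta'})$, and (12) follows.

Now suppose that $\|H-H^*\|\le\rho$, and let $\rho'<\rho$. Put $\Delta=H-H^*$ and $t=\min\{\tau,1/(4\rho)\}$. Realize $e^{-it\Delta}$ by (4), and run the base algorithm with $\epsilon=t\rho'/8$.

Among all $\Delta'\in\mathfrak h$ with $\|\Delta'\|\le\rho$, choose one for which $e^{-it\Delta'}$ is closest to the output. By (12), $\|H-(H^*+\Delta')\|\le\rho'$ with probability at least $1-\eta$. This single round takes time

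$$O\bigl(d^2\max\{1/\tau,\rho\}\,\rho'^{-2}\log(1/\eta)\bigr). \tag{13}$$

**Theorem 7.** *For every $k\ge1$, $N\ge d^2$ and finite $E$, there is a successful $k$-round procedure that takes time at most $T=CT_*F_k$ and has no probe longer than $T/N$. It uses no ancilla, and measures each probe separately in a basis fixed at the start of its round. In particular, $N=d^2$ gives time $O(T_*d^{2^{-k}})$.*

*Proof.* Put

$$\rho_\ell=C_1\,4^{k-\ell}F_\ell\,\frac{d^2}{N\tau},\qquad\eta_\ell=\frac{2^{\ell-k}}{100}.$$

By (11), the first round reaches operator-norm error $\rho_1$. Round $\ell\ge2$ reduces the error from $\rho_{\ell-1}$ to $\rho_\ell$, with failure probability at most $\eta_\ell$.

Since $F_{\ell-1}\le F_\ell^2$ and $N/d^2\le F_\ell^2$, the cost (13) of round $\ell$ is

$$O\bigl((k-\ell+1)\,4^{\ell-k}N\tau\bigr).$$

The total time is therefore at most $T=C_2N\tau$ for a universal $C_2\ge1$, and every probe lasts at most $\tau\le T/N$. The failure probability is at most $0.03$.

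The final Hilbert–Schmidt error is at most $\sqrt d\,\rho_k$. This equals $\delta$ when $\tau$ is chosen so that $N\tau=C_1T_*F_k$. ∎

### C. One round with larger probes

For one round, the dependence on $q$ in Theorem 6 is also sharp.

**Theorem 8.** *For every integer $q\ge2\log_2d$ and finite $E$, there is a successful one-round procedure, with probes of at most $q$ qubits, that takes time*

$$O\Bigl(\frac{d^3}{\delta\sqrt{\min\{q,d\}}}\Bigr).$$

The proof is in Appendix C. Like the many-channel scheme of Ref. [2], this procedure fixes its probes in advance and chooses the measurement bases adaptively.

## V. Comparison with previous results

### A. Saturation of the Cramér–Rao bound

Theorems 5 and 7 prove (2). For $N\ge d^2$ and $E\ge C\sqrt N\,\delta$, they have two consequences.

With one round, the optimal trade-off is $N\tau^2=\Theta(d^4/\delta^2)$. It misses (1) by a factor of $d$, which is the size of the sequential advantage in Ref. [1]. No choice of predetermined pulses, ancillas or joint measurements recovers this factor.

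With $k\ge2$ rounds, the trade-off (1) is attained up to a constant if and only if

$$N=\Omega\bigl(d^{\,2+1/(2^{k-1}-1)}\bigr).$$

The familiar strategy of one rough estimate followed by one refinement [12] thus needs $N=\Omega(d^3)$. Three rounds need $N=\Omega(d^{7/3})$, and four need $N=\Omega(d^{15/7})$.

### B. The number of feedback rounds

The sequential procedure of Ref. [2] takes time $O(d^3/\delta)$ with about $\log_2(E/\delta)$ rounds. Theorem 7 achieves that time in one round. It achieves $O(d^{11/4}/\delta)$ in two rounds, and $O(T_*)$ in $\max\{1,\lceil\log_2\log_2d\rceil\}$ rounds.

The last count is optimal up to an additive constant. Fix $a\ge1$, and suppose that $q\le(\log_2d)^a$, $E\ge C\sqrt d\,\delta$ and $T\le aT_*$. If $k\le\log_2\log_2d$ and $d$ is large, then $q^k\le\sqrt d$. Theorem 6 then gives $2^{k+1}\log(a/c)\ge\frac12\log d$. In all cases,

$$k\ge\log_2\log_2d-O_a(1).$$

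Some restriction on the probes is necessary here. By Theorem 8, a single round reaches $O(T_*)$ once $q$ is of order $d$.

Doubly logarithmic round counts and square-root recursions also occur in batched bandits [13] and in Gaussian state tomography [14]. The argument of Ref. [14] follows a Fisher information. Our proof instead needs a moment of order at least $2d$, both to control the trace norm and to absorb the long probes.

### C. Unitary tomography

The closest earlier result is Ref. [7]. It proves lower bounds for nonadaptive unitary tomography with arbitrarily long coherent sequences. In our notation, the memory enters those bounds through $\sqrt{q/d}$. The case $k=1$ of Theorem 6 is their Hamiltonian counterpart, and we do not claim that case as new. Our argument extends the obstruction to any number of rounds, also in the unitary setting.

**Corollary 9.** *Let $\epsilon\le c/\sqrt d$. Suppose that a $k$-round procedure with probes of at most $q$ qubits calls an unknown $U\in\mathrm{SU}(d)$ at most $Q$ times. Suppose that, for every $U$, it outputs a unitary channel within diamond norm $\epsilon$ of that of $U$, with probability at least $0.95$. Then*

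$$Q\ge c\,\frac{d^2}{\epsilon}\,(d/q^k)^{1/(2^{k+1}-2)}.$$

*Proof.* Take $U=e^{-iH}$, with $H$ drawn from the prior of Sec. III A and $E=c'\sqrt d$. For a small universal $c'$, we have $\|H\|\le1/4$ with probability at least $0.99$.

The distance $D$ is at most the diamond-norm distance [4, Proposition 1.6]. As in Sec. IV B, (12) therefore converts the output into an estimate of $H$ with Hilbert–Schmidt error $\delta=8\sqrt d\,\epsilon$. Hence (6) holds. The assumption on $\epsilon$ ensures $E\ge C\sqrt d\,\delta$, so the proof of Theorem 6 applies with $T=Q$. ∎

## VI. Conclusion

For the full model with a large search radius, we have determined the optimal time, up to a universal constant, for every number of rounds when each probe lasts at most $T/N$ with $N\ge d^2$. For probes of $\mathrm{polylog}(d)$ qubits and unrestricted duration, we have determined the number of rounds needed for optimal time up to an additive constant.

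In the second setting, the exact power of $d$ for a fixed $k\ge2$ remains open. The exponent of $T/T_*$ lies between $1/(2^{k+1}-2)$ and $1/2^k$. The loss in our proof comes from treating the amplitudes of the long probes as arbitrary bounded functions of $H$.

## Appendix A: Proofs of Lemmas 1 and 2 and of Eq. (8)

*Proof of Lemma 1.* For $H,K\in\mathfrak h$, the Trotter formula gives $\|e^{-it(H+iK)}\|\le e^{t\|K\|}$. Every component of $\psi$ or $\bar\psi$ therefore extends to an entire function bounded by $e^{t\|K\|}$ at $H+iK$.

By the Paley–Wiener–Schwartz theorem [15, Theorem 7.3.1], its distributional Fourier transform is supported in the convex body

$$\{P\in\mathfrak h:\ \operatorname{Tr}PK\le t\|K\|\text{ for all }K\in\mathfrak h\}.$$

Taking $K$ to be the traceless part of $\operatorname{sgn}P$ shows that $\|P\|_1\le2t$ on this body. Multiplication of functions convolves their Fourier transforms, and the lemma follows. ∎

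*Proof of Lemma 2.* This is the volume form of the uncertainty principle [16]. If $\hat\Psi$ is supported in $B$, Fourier inversion and the Cauchy–Schwarz inequality give

$$\|\Psi_y(H)\|^2\le(2\pi)^{-m}\operatorname{vol}(B)\,\|\Psi_y\|^2$$

for every $H$. Integrate over the ball of radius $\delta$ about $H^*_y$, and sum over $y$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, which proves the first claim.

For the second, Urysohn's inequality bounds the volume radius of a convex body by the average of its support function over the unit sphere [17]. For the trace-norm ball of radius $\Lambda$, that function is at most $\Lambda\|u\|$. Let $G$ be a standard Gaussian element of $\mathfrak h$. The usual estimate $\mathbb E\|G\|\le C\sqrt d$ [17] gives

$$r\le\Lambda\,\frac{\mathbb E\|G\|}{\mathbb E\|G\|_2}\le\frac{C\Lambda}{\sqrt d}.$$

Substituting into the first claim completes the proof. ∎

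*Proof of (8).* Accompany every probe by its conjugate. The state $\chi=\psi\otimes\bar\psi$ satisfies $\langle\chi,\nabla\chi\rangle=0$ and $\|\nabla\chi(H)\|^2=\frac12\operatorname{Tr}J(H)$, where $J$ is the QFI matrix of $\psi$. Theorem 1 of Ref. [2] states, for the full model, that $\operatorname{Tr}J\le4(m/d)t^2$ for a probe of duration $t$.

Appending $\chi$ to a branch thus increases $\|\nabla\Psi\|^2$ by at most $2(m/d)t^2$ times the probability of that branch. The instruments preserve $\|\nabla\Psi\|^2$. Along every record $\sum t_i^2\le T^2/N$, so

$$\int\|P\|_2^2\,\|\hat\Psi(P)\|^2\,dP\le\frac{25m^2}{E^2}+\frac{2mT^2}{dN}=:r_0^2 .$$

Restricting $\hat\Psi$ to $\|P\|_2\le10r_0$ changes $\Psi$ by at most $0.1$. Lemma 2 and (6) then force $r_0\ge cm/\delta$. For $E\ge C\delta$, this is (8). ∎

## Appendix B: A centered nonadaptive frequency estimator

We use nonadaptive phase estimation [18], with a random offset to remove the bias as in Ref. [19].

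Let $t_n=2^{-n}\tau$ for $0\le n\le n_0$, and regard frequencies modulo $L=2\pi/t_{n_0}$. Measure $O(n+1)$ copies of $(v+e^{i\omega t_n}w)/\sqrt2$ in each of the two standard equatorial bases. By Hoeffding's inequality, this gives an estimate $\varphi_n$ of $\omega t_n$ modulo $2\pi$ that is accurate within $\pi/4$, except with probability $32^{-n-1}$. The total time is $O(\tau)$, independently of $n_0$.

Start with $\omega_{n_0}=\varphi_{n_0}/t_{n_0}$. For $n=n_0-1,\dots,0$, let $\omega_n$ be the solution of $\omega_nt_n\equiv\varphi_n\pmod{2\pi}$ closest to $\omega_{n+1}$. This step moves the estimate by at most $\pi/t_n$.

If all scales from $n_0$ down to $n$ are accurate, induction shows that $\omega_n$ is within $\pi/(4t_n)$ of $\omega$. If $n$ is the largest inaccurate scale, the final error is consequently at most $3\pi/t_n$. The signed error $\xi\in(-L/2,L/2]$ therefore satisfies $\mathbb E\xi^4\le C\tau^{-4}$, uniformly in $\omega$ and $n_0$.

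To center the error, choose a uniform sign $\varsigma$ and an independent uniform offset $\nu$ modulo $L$. Run the estimator on $\varsigma\omega+\nu$. This is done by exchanging $v$ and $w$ when $\varsigma=-1$, and shifting the initial phases by $\nu t_n$.

The frequency $\varsigma\omega+\nu$ is uniform and independent of $\varsigma$, so $\xi$ is independent of $\varsigma$. Undoing the offset and the sign yields $\omega+\varsigma\xi$ modulo $L$, where $\varsigma\xi$ is centered.

Finally, take the representative in $(-L/2,L/2]$. Since $|\omega|\le2E$, it equals $\omega+\varsigma\xi$ unless $|\xi|\ge L/2-2E$. The probability of that event tends to zero as $n_0\to\infty$.

## Appendix C: The proof of Theorem 8

The probes are a one-bit version of Jordan's gradient algorithm [20]. Put $b=\min\{\lfloor q/2\rfloor,d-1\}$, so that $b\ge1$ and $d\,2^b\le2^q$. We first show how to halve a Hilbert–Schmidt error bound $\rho$ using probes that do not depend on the current estimate $H^*$.

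Choose a Haar-random orthonormal frame $u_0,\dots,u_b$ in $\mathbb C^d$. For $x\in\{\pm1\}^b$, put

$$v_x=\frac1{\sqrt2}\Bigl(u_0+b^{-1/2}\sum_{j=1}^bx_ju_j\Bigr).$$

Start from $2^{-b/2}\sum_xv_x\otimes|x\rangle$. Use (4) with the reflection $V=\sum_x(2v_xv_x^\dagger-I)\otimes|x\rangle\langle x|$, for time

$$t=\tfrac12\beta\sqrt b,\qquad\beta=\gamma d/\rho,$$

where $\gamma$ is a small constant. The term $x$ acquires the phase $e^{-it\langle v_x|H|v_x\rangle}$.

At the measurement stage, suppose that $\Delta=H-H^*$ satisfies $\|\Delta\|_2\le\rho$. Uncompute $v_x$ and remove the known phase due to $H^*$. The ancilla is left in the state

$$2^{-b/2}\sum_xe^{-it\langle v_x|\Delta|v_x\rangle}|x\rangle .$$

Measure the Pauli operator $Y$ on each qubit, with outcomes $Y_j=\pm1$. Write $A_{jl}=\langle u_j|A|u_l\rangle$ for $A\in\mathfrak h$, and $\zeta_{jl}=\beta\operatorname{Re}\Delta_{jl}$. Given the values of the other qubits, qubit $j$ has relative phase $\zeta_{0j}+b^{-1/2}\sum_{l\ne0,j}x_l\zeta_{jl}$. Averaging over those values gives

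$$\mathbb E[Y_j\mid u]=\sin\zeta_{0j}\prod_{l\ne0,j}\cos\frac{\zeta_{jl}}{\sqrt b}=\zeta_{0j}+r_j,\qquad|r_j|\le\frac{|\zeta_{0j}|^3}{6}+\frac{|\zeta_{0j}|}{2b}\sum_{l\ne0,j}\zeta_{jl}^2 .$$

Conditional on $u_0$, the vector $u_1$ is uniform in $u_0^\perp$. The moments of the uniform distribution on a sphere then give, for $A\in\mathfrak h$,

$$\mathbb E[\operatorname{Re}\Delta_{01}\operatorname{Re}A_{01}]=\frac{\operatorname{Tr}\Delta A}{2m},\qquad\mathbb E|\Delta_{01}|^6\le\frac{C\,\mathbb E\|\Delta u_0\|^6}{d^3}\le\frac{C\|\Delta\|_2^6}{d^6}. \tag{14}$$

By Hölder's inequality, $(\mathbb Er_j^2)^{1/2}\le C\gamma^3$.

Define the estimator

$$Z=\frac m{\beta b}\sum_{j=1}^bY_j\,(u_0u_j^\dagger+u_ju_0^\dagger).$$

By (14), the terms $\zeta_{0j}$ contribute exactly $\Delta$ to $\mathbb EZ$. Testing the remainder against $A\in\mathfrak h$ with $\|A\|_2=1$, and using (14) with the Cauchy–Schwarz inequality, we find

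$$\|\mathbb EZ-\Delta\|_2\le\frac{\sqrt{2m}}{\beta}\,C\gamma^3\le C\gamma^2\rho .$$

Also, $\|Z\|_2^2=2m^2/(\beta^2b)\le2d^2\rho^2/(\gamma^2b)$.

Fix $\gamma$ so that the bias is at most $\rho/12$. The average of $O(d^2/b)$ independent copies of $Z$ is then within $\rho/6$ of $\Delta$ with probability at least $0.9$. Producing it takes time $O(d^3/(\sqrt b\,\rho))$.

Now take $\rho=2^n\delta$ with $n\ge1$, and compute $O(n)$ such averages. Select one that lies within $\rho/3$ of more than half of them. By the Chernoff bound, except with probability $2^{-n}/40$, such an average exists and is within $\rho/2$ of $\Delta$. Add it to $H^*$.

Choose $n_0\ge1$ with $2^{n_0}\delta\ge E$. Prepare the probes for all $n=n_0,\dots,1$ in advance, with independent frames, and measure them in this order, starting from $H^*=0$. This is one round, and it fails with probability at most $1/40$. Its total time is

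$$\sum_{n\ge1}O\Bigl(\frac{n\,d^3}{\sqrt b\,2^n\delta}\Bigr)=O\Bigl(\frac{d^3}{\sqrt b\,\delta}\Bigr).\qquad∎$$
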